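# The Sampling Rate Needed for High-Order Leader-Follower Tracking with an Unknown Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A follower often measures only its first state and often has no model of its nonlinear dynamics. This paper determines what these two limitations cost in sampling rate. The agents have order $l$ and share a time-invariant, lower-triangular nonlinearity of which only a Lipschitz constant is known. They are sampled periodically and must track all states of the leader asymptotically, despite vanishing input errors. For a fixed Lipschitz constant and large $l$, the least sampling rate is $e^{\Theta(l)}$ when only first states are measured and $e^{\Theta(\sqrt l)}$ when all states are measured. With a known nonlinearity, $O(l)$ suffices. The lower bounds cover every deterministic, causal, Borel protocol, including adaptive and learning protocols with exact samples and arbitrary intersample inputs. Linear protocols attain both orders, although the constants in the exponents are not matched.

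## 1 Introduction

High-order leader-follower tracking was first studied with followers that know every state of themselves and their neighbors [2]. Later designs removed parts of this knowledge. Neural networks were used to compensate for unknown dynamics [3], and distributed observers were built to reconstruct the leader's state from sampled outputs [4,5]. Yan, Yang and Fang [1] considered triangular Lipschitz agents that measure only their first state. Their exact tracking design uses the nonlinearity explicitly, and they leave a completely unknown nonlinearity for future work.

Existence of a controller is not the obstacle in that case. Linear output feedback with high enough gain dominates any triangular perturbation of known linear growth [6], and it survives sufficiently fast sampling [7]. However, the gains and sampling rates in such designs escalate quickly with the order. These results do not tell us whether the escalation is a defect of the method. An adaptive, switching or learning controller might conceivably avoid it, especially since the leader and followers share the same time-invariant function.

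We show that it cannot be avoided. Fix the Lipschitz constant, and require asymptotic tracking of all states under vanishing input errors. The least periodic sampling rate over deterministic Borel protocols then grows with the order $l$ as follows.

| Nonlinearity | Measured states | Least sampling rate |
|---|---|---|
| unknown | first only | $e^{\Theta(l)}$ (Theorems 1 and 3) |
| unknown | all | $e^{\Theta(\sqrt l)}$ (Theorems 1 and 2) |
| known | first only | $O(l)$ (Proposition 1) |

The first row is our main contribution. Its lower bound rests on a determinant inequality for splines, which shows that the samples reveal too little to cancel a random perturbation. The second row is our other contribution. The third row follows from classical disconjugacy and is included for comparison, with no claim of optimality. Together they show that either limitation alone has a subexponential cost, while their combination has an exponential one.

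Two further lines of research are related. 1) *Limits of feedback.* Xie and Guo [8] found the largest Lipschitz uncertainty that feedback can handle in a first-order discrete-time system. Higher-order autoregressions are treated in [9,10]. Closest to our work, Xue and Guo [11] proved that a first-order plant with unknown nonlinearity cannot be stabilized if it is sampled too slowly. We follow them in constructing the unknown function against the controller. To our knowledge, the dependence on the order has not been determined for triangular systems. 2) *Hardness of learning to control.* Regret and sample complexity can be exponential in the dimension of an unknown linear system [12,13]. Those results bound the cost of learning. Here tracking fails however long the protocol learns.

Section 2 fixes notation. Section 3 formulates the problem and proves the upper bounds. Sections 4 and 5 prove the lower bounds for full-state and first-state measurement. Section 6 concludes.

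## 2 Notation

The leader is node $0$ and the followers are nodes $1,\dots,N$. The communication graph contains a spanning tree rooted at the leader. For $x\in\mathbb R^l$, let $\bar x_m=(x_1,\dots,x_m)$. The matrix $S$ is the shift $Sx=(x_2,\dots,x_l,0)^\top$, and $b=(0,\dots,0,1)^\top$. Logarithms are natural, and $C$ denotes absolute constants. The divided difference of $\sigma$ at $t_0,\dots,t_m$ is $[t_0,\dots,t_m]\sigma$.

We use Markov's inequality: a polynomial $P$ of degree at most $n$ satisfies $\sup|P'|\le 2n^2\tau^{-1}\sup|P|$ on an interval of length $\tau$. A matrix is *totally nonnegative* if all its minors are nonnegative.

## 3 Leader-Follower Tracking with Unknown High-Order Dynamics

This section defines the critical sampling rates and bounds them from above.

### 3.1 Problem Formulation

As in [1], agent $i=0,\dots,N$ obeys

$$\dot x_{i,m}=x_{i,m+1}+f_m(\bar x_{i,m})\quad(m<l),\qquad \dot x_{i,l}=u_i+f_l(x_i),\tag{1}$$

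where $l\ge3$. Follower $i$ receives the input $u_i=\hat u_{0,i}+v_i+d_i$. Here $\hat u_{0,i}$ is its estimate of the leader's input, $v_i$ is the feedback to be designed, and $d_i$ is an unmeasured actuation error.

**Assumption 1.** Each $f_m$ is $\rho$-Lipschitz in the Euclidean norm, where $\rho>0$ is known.

**Assumption 2.** The signals $u_0,\hat u_{0,i},d_i$ are measurable and locally bounded, and $\hat u_{0,i}-u_0\to0$ and $d_i\to0$.

On undirected follower graphs, the input observer of [1, Theorem 1] supplies such estimates when $u_0\in C^1$ has a bounded derivative.

Measurements are taken exactly at the times $t_k=kh$. A *protocol* specifies $v_i(t)$ for $t\in[t_k,t_{k+1})$ from $t$, the graph, the past of $\hat u_{0,i}$, and the samples of follower $i$ and its neighbors up to $t_k$. It is deterministic, locally bounded in $t$, and jointly Borel in $t$ and the samples. Its memory, computation and intersample waveform are otherwise unrestricted.

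A protocol *tracks* if $x_i-x_0\to0$ for every follower, graph and initial state, whenever Assumptions 1 and 2 hold. Let $R_{\rm first}(l,\rho)$ be the infimum of $1/h$ over tracking protocols that sample only first states. Define $R_{\rm all}(l,\rho)$ in the same way when all states are sampled.

### 3.2 The Proposed Algorithms

Let $j$ be the parent of follower $i$ in a spanning tree, and put $e=x_i-x_j$. For $\omega\ge1$ and $0<q\le1$, define $K=(k_1,\dots,k_l)$ by

$$\omega_m=\omega q^{1-m},\qquad \prod_{m=1}^l(s+\omega_m)=s^l+\sum_{m=1}^l k_ms^{m-1}.$$

When all states are measured, take $q=e^{-1/\sqrt l}$ and

$$v_i(t)=-Ke(t_k).\tag{2}$$

This spacing of the poles is the one in Newman's rational approximation of $|x|$ [14]. When only first states are measured, take $q=1$, $c_m=\binom lm\omega^m$ and

$$\dot{\hat e}=S\hat e+bv_i+c\,\big(e_1(t_k)-\hat e_1(t_k)\big),\qquad v_i(t)=-K\hat e(t_k).\tag{3}$$

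Protocol (3) is a domination design of the kind in [6,7]. We need its dependence on $l$.

### 3.3 Convergence Analysis

Use the norm $\|e\|_\alpha=\max_m|e_m|/\alpha_m$, where $\alpha_m=\omega_1\cdots\omega_{m-1}$. Let $\Theta$ be the largest Gaussian binomial coefficient $\binom aj_q$ with $0\le j\le a\le l$.

**Lemma 1.** We have

$$\|S\|_\alpha\le\omega_l,\qquad \|bK\|_\alpha\le l\Theta\omega_l,\qquad \int_0^\infty\|e^{(S-bK)t}\|_\alpha\,dt\le \frac{l^3\Theta^2}{\omega}.$$

Moreover, $\Theta\le2^l$ for $q=1$, and $\Theta\le e^{\pi^2\sqrt l/6}$ for $q=e^{-1/\sqrt l}$.

**Proof:** The bound on $S$ is immediate. Along $\dot e=(S-bK)e$, put $\sigma_m=\prod_{j<m}(d/dt+\omega_j)e_1$. Then $\dot\sigma_m=-\omega_m\sigma_m+\sigma_{m+1}$, with $\sigma_{l+1}=0$. In terms of the elementary and complete symmetric polynomials,

$$\sigma_m=\sum_{j\le m}E_{m-j}(\omega_1,\dots,\omega_{m-1})e_j,\qquad e_m=\sum_{j\le m}(-1)^{m-j}H_{m-j}(\omega_1,\dots,\omega_j)\sigma_j.$$

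For a geometric sequence,

$$E_j(\omega_1,\dots,\omega_a)=\omega_{a-j+1}\cdots\omega_a\binom aj_q,\qquad H_j(\omega_1,\dots,\omega_a)=\omega_a^j\binom{a+j-1}{j}_q.$$

Both changes of variables therefore have norm at most $l\Theta$. The identity $k_m=E_{l-m+1}(\omega_1,\dots,\omega_l)$ gives the bound on $bK$.

The variables $\sigma_m/\alpha_m$ evolve by the generator of a Markov chain that passes through $1,\dots,l$ and then dies, leaving state $m$ at rate $\omega_m$. The norm of its transition matrix is the survival probability from state 1. Its integral is $\sum_m1/\omega_m\le l/\omega$.

Finally, for $q=e^{-1/\sqrt l}$,

$$\log\Theta\le-\sum_{j\ge1}\log(1-q^j)=\sum_{j\ge1}\frac1{j(q^{-j}-1)}\le\frac{\pi^2\sqrt l}{6}.\qquad\bullet$$

**Theorem 1.** For suitable $\omega$, protocol (2) tracks whenever $1/h\ge(1+\rho)e^{C\sqrt l}$, and protocol (3) tracks whenever $1/h\ge(1+\rho)e^{Cl}$.

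**Proof:** We argue by induction along the tree, assuming that the parent satisfies $u_j-u_0\to0$. Let $\psi=e$ for (2) and $\psi=(e,e-\hat e)$ for (3), with the maximum of the $\alpha$-norms in the latter case. Since $\alpha_m$ is nondecreasing, Assumption 1 gives

$$\dot\psi=\mathcal A_0\psi+\mathcal A_1\psi(t_k)+w,\qquad \|w\|\le\rho\sqrt l\,\|\psi\|+o(1).$$

Put $\mathcal A=\mathcal A_0+\mathcal A_1$. For (2), $\mathcal A=S-bK$. For (3), $\mathcal A$ is block triangular, with first diagonal block $S-bK$ and off-diagonal block $bK$. In the weighted coordinates, its second diagonal block is the reflection of the first about the antidiagonal. This reflection commutes with the exponential and changes norms by at most a factor $l$.

Lemma 1 thus gives constants $\Gamma,\Lambda\ge1$, independent of $\omega$, such that

$$\int_0^\infty\|e^{\mathcal At}\|\,dt\le\Gamma/\omega,\qquad \|\mathcal A_0\|+\|\mathcal A_1\|\le\Lambda\omega.$$

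They are at most $e^{C\sqrt l}$ for (2) and $e^{Cl}$ for (3).

Choose $\omega=4\Gamma(1+\rho)\sqrt l$ and $1/h\ge8\Gamma\Lambda^2\omega$. Integrating $\dot\psi$ over $[t_k,t]$ yields

$$\|\dot\psi-\mathcal A\psi\|\le(\rho\sqrt l+2h\Lambda^2\omega^2)\sup_{[t_k,t]}\|\psi\|+o(1)\le\frac{\omega}{2\Gamma}\sup_{[t_k,t]}\|\psi\|+o(1).$$

Variation of constants shows first that $\psi$ is bounded, and then that $\limsup\|\psi\|\le\frac12\limsup\|\psi\|$. Hence $e\to0$ and $v_i\to0$, which completes the induction. $\bullet$

**Proposition 1.** If $f$ is known, tracking from first states is possible whenever $1/h\ge8(1+\rho)l$.

**Proof:** We use a disconjugacy argument [15]. The difference of two solutions with the same input satisfies $\dot\zeta=(S+F(t))\zeta$, where $F$ is lower triangular with rows of Euclidean norm at most $\rho$. In the maximum norm with weights $2^m$, we have $\|S\|=2$ and $\|F\|\le2\rho$. Starting from $Q=0$, solve

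$$\dot Q=SQ-QS+F+FQ-D-QD,\qquad D=\operatorname{diag}(SQ-QS+F).$$

The solution is strictly lower triangular, and $\|\dot Q\|\le8+6\rho$ while $\|Q\|\le1$. It therefore exists for time $lh$.

The vector $\tilde\zeta=(I+Q)^{-1}\zeta$ obeys $\dot{\tilde\zeta}=(S+D)\tilde\zeta$ and has $\tilde\zeta_1=\zeta_1$. By Rolle's theorem with integrating factors, $l$ zeros of $\zeta_1$ force $\zeta=0$. Weak-* compactness of the admissible $F$ makes this injectivity uniform. The map from a state to $l$ consecutive samples is thus bi-Lipschitz, uniformly in the input. Its image is closed, and open by invariance of domain, so it is onto.

Follower $i$ inverts this map on the latest samples and propagates the model to obtain $\hat x_i$ and $\hat x_j$. It uses the inputs $\hat u_{0,i}+v_i$ and $\hat u_{0,i}$, respectively. By induction the input mismatches vanish, so the estimation errors do too. The proof of Theorem 1, without the sampling term, now applies to $v_i=-K(\hat x_i-\hat x_j)$. $\bullet$

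## 4 Limits of Tracking with Full-State Measurement

A tracking protocol must work for a single follower, so we take $N=1$ and $u_0=\hat u_{0,1}=0$. We first reduce both lower bounds to a game.

### 4.1 Reduction to a Game

Let $p$ be an integer with $\min(h,\rho)\ge1/p$. In both applications $p$ grows faster than every polynomial in $l$, and all estimates below are for sufficiently large $l$.

The leader will move along the line $x_0(t)=(Vt,V,0,\dots,0)$, on which $f$ will vanish. Put $z_m(t)=h^{m-1}(x_{1,m}-x_{0,m})(ht)$, so that samples occur at integer times. Consider

$$\dot z_1=z_2,\qquad \dot z_m=z_{m+1}+\delta_m\quad(2\le m<l),\qquad \dot z_l=h^lv_1(ht),\tag{4}$$

where an adversary chooses $\delta$ subject to

$$|\delta_m|\le\max_{2\le j\le m}p^{-(m-j+2)}|z_j|.\tag{5}$$

A *start* consists of an integer time, a history of samples, and a state with $z_2\ne0$ and $\max_{m\ge2}|z_m|<1$. A *play* is a closed-loop solution from the start, with $\delta$ continuous and initially zero. The adversary *wins* if $\max_{m\ge2}|z_m|$ reaches 1.

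Until then, $\delta$ must be $L$-Lipschitz in time. Every perturbation constructed below has a Lipschitz constant bounded in terms of $l$ and $p$ alone, and we fix $L=L(l,p)$ above these bounds.

A *rest point* is a moment of a play at which $\delta=0$. To *coast* is to continue with $\delta\equiv0$. Within a sampling interval the control is already fixed, so the adversary can compare several continuations.

**Lemma 2.** Fix $V$ sufficiently large in terms of $l,L,h,\rho$. If the adversary can win from every start, then the protocol does not track.

**Proof:** Suppose that it tracks. Before a win, $|x_{1,2}-V|\le1/h$. For large $V$, the position $x_{1,1}$ therefore increases at speed at least $V/2$. Along the play, $h^{-m}\delta_m$ is then a $\rho$-Lipschitz function of that position. By (5), its absolute value is also at most $\rho$ times the distance from $\bar x_{1,m}$ to the projection of the leader's line.

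We build $f$ and $d_1$ in stages, starting from zero. Suppose that the current $f$ vanishes on the line and for large first coordinate, and that the current $d_1$ has bounded support. The tracking error tends to zero. At a sufficiently late sampling time, the follower has therefore passed the support of $f$, is at its largest position $X$ so far, and has $\max_{m\ge2}|z_m|<1$. An arbitrarily small constant $d_1$ on the preceding interval ensures $z_2\ne0$.

Take a winning play from this start. Define an increment to $f_m$ by assigning $h^{-m}\delta_m$ along the play up to the win. Assign zero on the leader's line, on $\{x_1\le X\}$, and on a sufficiently distant half-space $\{x_1\ge X'\}$. These data are $\rho$-Lipschitz by the first paragraph. They extend to $\mathbb R^m$ with the same constant by McShane's theorem [16].

Adding the increment preserves the earlier trajectory and reproduces the play. Repeat at later times tending to infinity, with the added pieces of $d_1$ tending to zero. The increments occupy disjoint slabs, so their locally finite sum satisfies Assumption 1. For this single time-invariant $f$, the scaled error reaches 1 at arbitrarily late times, a contradiction. $\bullet$

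For the rest of the paper, fix a start and **suppose that no play wins**. Then $|z_m|<1$ for $m\ge2$, and $|\dot z_m|\le2$ for $2\le m<l$. We derive a contradiction in each measurement setting.

**Lemma 3.** Let $2\le m,m'\le l-3$. From a rest point with $|z_m|\ge Z$, the adversary can reach a rest point at an integer time with $|z_{m'}|\ge p^{-3l}Z$.

**Proof:** Put $U_a=\max_{2\le j\le a}|z_j|$, which is 2-Lipschitz for $a<l$. A *push* in state $a$ on $[t_0,t_1]$ is the perturbation

$$\delta_a=p^{-l}\min\{U_a,\ 10\operatorname{dist}(t,\{t_0,t_1\})\}.$$

It satisfies (5). If $U_a(t_0)\le4(t_1-t_0)$, the second term is the smaller one only on two end intervals. On such an interval of length $\tau$, its mean is $5\tau$, whereas $U_a\le12\tau$. Hence

$$\int\delta_a\ge\tfrac13p^{-l}\int U_a.\tag{6}$$

Let $t_0$ be the given time and $t_1=\lceil t_0\rceil$. We first obtain a rest point with

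$$U_{l-2}(t_1)\ge Z':=p^{-l}Z/12.$$

If $U_{l-2}(t_0)>4(t_1-t_0)$, coasting suffices. Otherwise push in state $l-2$. Either $|z_m(t_1)|\ge Z/2$, or $\int U_{l-2}\ge Z/2$. In the latter case, (6) shows that the pushed and coasting values of $z_{l-2}(t_1)$ differ by at least $2Z'$. One of the two plays suffices.

Next push in state $l-1$ on $[t_1,t_1+\frac12]$, and then coast. Let $I=\int U_{l-1}$ over the push. There $U_{l-1}\ge Z'-I$, so $I\ge Z'/3$. By (6), the push changes $z_{m'}(t_1+1)$ by at least $2^{-l}p^{-l}Z'/(9\,l!)\ge2p^{-3l}Z$. Again one of the two plays suffices. $\bullet$

### 4.2 Impossibility Analysis

**Theorem 2.** There is an absolute $l_0$ such that, if $l\ge l_0$ and $\min(h,\rho)\ge e^{-\sqrt l/1000}$, no protocol tracks, even when all states are sampled.

**Proof:** Take $p=\lceil e^{\sqrt l/1000}\rceil$. For $2\le m\le l-3$, let $A_m$ be the supremum of $|z_m|$ over all rest points of all plays. Lemma 3 gives $A_m>0$ and $A_m/A_{m'}\le p^{3l}$.

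Put $m_0=\lfloor l/2\rfloor$ and $\kappa=64\log p/l$. Choose $m$ to maximize $\log A_m-\kappa(m-m_0)^2$. Then $|m-m_0|<l/4$, and

$$A_{m+j}\le A_m\nu^je^{\kappa j^2},\qquad \nu=e^{2\kappa(m-m_0)}\le p^{32},\tag{7}$$

for all $j$ with $2\le m+j\le l-3$.

Coast from a rest point with $|z_m|\ge\frac34A_m$. Since $A_{m+1}\le p^{33}A_m$, we have $|z_m|\ge\frac23A_m$ for time $p^{-34}$. This period contains an interval of length $p^{-35}$ inside one sampling interval. Measure time from its left endpoint.

On that interval, apply a triangular pulse $\delta_m$ of height $p^{-3}A_m$, and coast afterwards. The pulse satisfies (5). Let $\zeta$ be the difference between the pulsed and coasting plays, divided by $A_m$.

Set $i=\lceil100\log p\rceil$, $j=3i$ and $E=e^{\kappa j^2}$. After the pulse, (7) gives $|\zeta_{m\pm j}|\le2E\nu^{\pm j}$. This also holds during the pulse, when $\zeta_{m+j}=0$ and $\zeta_{m-j}$ increases from zero. Taking Laplace transforms in (4),

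$$\hat\delta_m/A_m=F_-+F_+,\qquad F_-=s^{j+1}\hat\zeta_{m-j},\qquad F_+=-s^{1-j}\hat\zeta_{m+j}.$$

In the sector $|\arg s|\le\pi/3$, we have $|F_-|\le4E|s/\nu|^j$, $|F_+|\le4E|\nu/s|^j$ and $|F_-+F_+|\le1$. Therefore

$$|F_-|\le5E\min\{1,|s/\nu|^j\}.$$

The analytic function $F_-(s)\big(1+(\nu/s)^3\big)^i$ is bounded in the sector. On the boundary rays $s^3$ is negative, so its modulus there is at most $5E$. The Phragmén–Lindelöf principle gives $|F_-(\nu)|\le5E2^{-i}$. The same argument with $1+(s/\nu)^3$ bounds $F_+(\nu)$.

On the other hand, $\hat\delta_m(\nu)/A_m\ge p^{-38}/(2e)$. It follows that $p^{-39}\le E2^{-i}$. Our choices give $E\le p^6$ and $2^{-i}\le p^{-69}$, a contradiction. Some play wins, and Lemma 2 applies. $\bullet$

**Remark 1.** The exponential factor $2^{-i}$ reflects the large constants in half-line inequalities for intermediate derivatives; compare [17].

## 5 Limits of Tracking with First-State Measurement

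We now come to the main result. The adversary will perturb the middle of the chain at random and blur the samples. We then count the possible trajectories and show that their probabilities sum to less than one.

### 5.1 A Determinant Inequality

For $n\ge2$, let $\Phi(t,s)=(t-s)_+^{n-1}/(n-1)!$. We use three classical facts.

- For strictly increasing sequences $(t_i)$ and $(s_j)$, the B-spline matrix $\big([t_{i-n},\dots,t_i]\Phi(\cdot,s_j)\big)_{i,j}$ is totally nonnegative [18].
- If $Y$ is invertible and totally nonnegative, so is $\big((-1)^{i+j}(Y^{-1})_{ij}\big)$ [19].
- The determinant of a totally nonnegative matrix is at most the product of its diagonal entries [19].

**Lemma 4.** Let $T\ge n$, $0<t_1<\dots<t_M\le T$ and $0<s_1<\dots<s_M<T$. Let $a_i\ge\mu>0$ and $w_j>0$. Suppose that $G_{ij}=\Phi(t_i,s_j)w_j/a_i$ is invertible, with $\|G^{-1}\|_\infty\le H$. Then

$$|\det G|\ge2^{n(M-1)}H^{-M}\left(\frac{\mu}{H(2T)^{2n}\sum_jw_j}\right)^{n/2}.$$

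**Proof:** Solve $(Gu)_i=(-1)^i$, so that $|u_j|\le H$. The spline $\sigma=\sum_j\Phi(\cdot,s_j)w_ju_j$ satisfies $\sigma(t_i)=(-1)^ia_i$. Add the nodes $t_i=i$ for $i\le0$, where $\sigma$ vanishes.

The divided differences $D^m_i=[t_{i-m},\dots,t_i]\sigma$ have sign $(-1)^i$ for $1\le i\le M$, and $D_0^m=0$. Thus

$$|D^{m+1}_i|=\frac{|D_i^m|+|D_{i-1}^m|}{t_i-t_{i-m-1}}.$$

The bidiagonal map $D^m\mapsto D^{m+1}$ has determinant $\Delta_m=\prod_i(t_i-t_{i-m-1})^{-1}$. The arithmetic-geometric mean inequality, applied for $i\ge2$, gives

$$\prod_i|D_i^{m+1}|\ge\Delta_m\,2^{M-1}\sqrt{|D_1^m|/|D_M^m|}\ \prod_i|D_i^m|.\tag{8}$$

Also $D^n=Yu$, where $Y_{ij}=w_j[t_{i-n},\dots,t_i]\Phi(\cdot,s_j)$ is totally nonnegative and

$$\det Y=\det G\ \prod_ia_i\prod_{m<n}\Delta_m.$$

The signs in $u=Y^{-1}D^n$ allow no cancellation, so $|u_j|\ge(Y^{-1})_{jj}|D_j^n|$. The last two facts above then give $\det Y\ge H^{-M}\prod_j|D_j^n|$. Combining this with (8),

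$$\det G\ge2^{n(M-1)}H^{-M}\prod_{m=0}^{n-1}\sqrt{|D_1^m|/|D_M^m|}.$$

Finally, $|D_1^m|\ge\mu(2T)^{-n}$ and $|D_M^m|\le\sup_{t\le T}|\sigma^{(m)}|\le HT^n\sum_jw_j$. $\bullet$

### 5.2 Impossibility Analysis

**Theorem 3.** There is an absolute $l_0$ such that, if $l\ge l_0$ and $\min(h,\rho)\ge2^{-l/10^5}$, no protocol that samples only first states tracks.

**Proof:** Take $p=\lceil2^{l/10^5}\rceil$ and

$$n=\left\lfloor\frac{l-5}2\right\rfloor,\quad B=p^{5l},\quad \mu=B^{-15},\quad T=p^4,\quad \Omega=p^{1000},\quad \eta=\Omega^{-2},\quad\varepsilon=\Omega^{-5}.$$

Consider a rest point at an integer time with $|z_2|=X>0$. It suffices to reach a rest point with $|z_m|\ge BX$ for some $2\le m\le l-3$. Indeed, Lemma 3 then doubles $|z_2|$, and repetition contradicts $|z_2|<1$.

Suppose that this is impossible. Divide $z$ and $\delta$ by $X$, and call the initial time $-1$. Then

$$|z_m|<B\quad(2\le m\le l-3)\quad\text{at every reachable rest point.}\tag{9}$$

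We construct a random play and show that (9) is contradictory. All random variables introduced below are independent and uniform on $[-1,1]$.

*Step 1: a random initial polynomial.* We first describe a steering operation inside one sampling interval. Let $\chi$ rise smoothly from 0 to 1 on a subinterval of length $\tau$, with $|\chi^{(i)}|\le C\tau^{-i}$ for $i\le3$. Let $P$ have degree at most $n+1$, and let $\|P\|$ bound $P$ and all its derivatives on the sampling interval. Add

$$\big(\chi P,\ (\chi P)',\ \chi P'',\ \chi P''',\dots\big)$$

to $z$. In (4), this changes only $\delta_2,\dots,\delta_{n+2}$, only on the subinterval, and by at most $C\|P\|/\tau^2$. If $P$ is affine, it changes only $\delta_2$.

By (9), coasting keeps $|z_2|\ge\frac12$ for time $\tau=1/(2B)$. Steer on that interval with

$$P(0)=P'(0)=0,\qquad P''(t)=\pi(t):=B^{-3}\sum_{i<n}\theta_it^i,$$

where the $\theta_i$ are random. The perturbation is at most $Cn\,n!/B\le p^{-l}/4$, and $|z_2|\ge\frac14$ there, so (5) holds. Neither $z_1(0)$ nor $z_2(0)$ depends on $\theta$.

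*Step 2: random perturbation of the chain.* Let $\phi(s)=(1-4s^2)^2Q(s)$ on $[-\frac12,\frac12]$, and zero elsewhere. Choose $Q$ of degree below $n$ so that $\int\phi P=P(0)$ whenever $\deg P<n$. Taking $P=Q$ and using Markov's inequality gives $\sup|Q|\le Cn^6$. Hence $|\phi|,|\phi'|\le p$.

With knots $s_j=(j-\frac12)/\Omega$ in $(0,T)$ and random $\xi_j$, put

$$g_0(t)=\exp\!\Big(-p^{-3}\Big(t-\frac{\sin2\pi t}{2\pi}\Big)\Big),\qquad g(t)=g_0(t)\Big(1+\eta\sum_j\xi_j\phi\big(\Omega(t-s_j)\big)\Big).$$

For $t\ge0$, apply $\delta_m=-(\dot g/g)z_m$ for $3\le m\le n+2$. This satisfies (5), because $|\dot g/g|\le p^{-2}$. It also vanishes at integer times. The function $y=gz_3$ obeys

$$y^{(i)}=gz_{3+i}\qquad(0\le i\le n).\tag{10}$$

On each sampling interval, $z_{n+3},\dots,z_{2n+2}$ equal their coasting values and so satisfy (9). By (10), on $[k,k+1]$,

$$|y^{(n)}|\le2B,\qquad |y|\le3Be^{-k/p^3}.$$

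Call the positive multiples of $1/\Omega$ *nodes*. Let $a_k$ be the maximum of $|y|$ over the nodes in $(k,k+1]$, and write $a(t)=a_k$ for those nodes. Let $k_*$ be the first $k\ge0$ with $a_k<\mu$. The last bound gives $k_*<T$. We end the play at time $k_*+1$.

*Step 3: blurring the samples.* For each node $t\le k_*$, draw $\xi'_t$ and define the *report*

$$r_t=y(t)+\eta\,a(t)\,\xi'_t.$$

We claim that, for $k<k_*$, the adversary can enforce

$$\begin{aligned}z_2(k+1)&=z_2(k)+\frac1\Omega\sum_t\frac{r_t}{g_0(t)},\\ z_1(k+1)&=z_1(k)+z_2(k)+\frac1\Omega\sum_t\frac{(k+1-t)\,r_t}{g_0(t)},\end{aligned}\tag{11}$$

where the sums run over the nodes in $(k,k+1]$.

Let $Y=\sup_{[k,k+1]}|y|\ge\mu$. On a subinterval of length $\tau=p^{-199}$, the Taylor remainder of $y$ after degree $n-1$ is at most $2B\tau^n\le\mu$. Its derivative is at most $\mu/\tau$. Markov's inequality gives $|\dot y|\le p^{200}Y$, and hence $Y\le2a_k$.

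Put $A=a_k/g_0(k)\le3B$. On some interval of length $p^{-200}/2$, the slope $z_3$ of the unsteered $z_2$ has constant sign and modulus at least $A/4$. Consequently $|z_2|\ge p^{-201}A$ on an interval of length $p^{-201}$.

The sums in (11) are Riemann sums for the unsteered increments, with errors at most $C(p^{200}/\Omega+p\eta)A$. Steering by an affine $P$ with $\|P\|\le p^{-790}A$ removes these errors. It needs $|\delta_2|\le Cp^{-388}A$ and changes $z_2$ by less than that, so (5) holds. This proves the claim.

The samples are now causal functions of the reports. Hence so are the control and $W=g_0z_{n+3}$.

*Step 4: a spline representation.* Put $w_j=W(s_j)/\Omega$. At every node $t\le k_*$,

$$\Big|y(t)-P_0(t)-\pi(t)-\sum_j\Phi(t,s_j)w_j(1+\eta\xi_j)\Big|\le\Omega^{-6}\mu,\tag{12}$$

where $P_0$ is a nonrandom polynomial of degree below $n$.

To see this, integrate (10) and put $\Psi(s)=\Phi(t,s)W(s)$ on $[0,t]$. Cauchy's estimate gives $|g_0^{(i)}|\le2\,i!$, so (9) gives $|\Psi^{(n-1)}|\le B^2$. The midpoint Euler–Maclaurin formula replaces $\int\Psi$ by $\Omega^{-1}\sum_j\Psi(s_j)$ and boundary terms, with error at most $TB^2\Omega^{1-n}$. The boundary terms vanish at $s=t$. Those at $s=0$ are absorbed into $P_0$.

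Similarly, the moment property of $\phi$ replaces each $\int\Psi(s)\phi(\Omega(s-s_j))\,ds$ by $\Psi(s_j)/\Omega$, with total error at most $pTB^2\Omega^{1-n}$. These two errors give (12).

*Step 5: counting trajectories.* Form the matrix

$$G_{tj}=\Phi(t,s_j)|w_j|/a(t)$$

over the nodes and knots in $(0,k_*]$. There are fewer than $\Omega^2$ of each. Following the maximal-volume idea of [20], choose a square submatrix $G_{\mathcal I\mathcal J}$ that maximizes $\Omega^{8M}|\det G_{\mathcal I\mathcal J}|$, where $M$ is its size. Allow the empty submatrix, with determinant 1, and break ties in a fixed order.

Comparison with submatrices of size $M-1$ bounds the entries of the inverse by $\Omega^8$. Lemma 4, with $H=\Omega^{10}$ and $\sum|w_j|\le TB$, gives

$$|\det G_{\mathcal I\mathcal J}|^{-1}\le2^nB^{9n}\big(2^{-n}\Omega^{10}\big)^M.\tag{13}$$

This also holds for $M=0$.

Comparison with submatrices of size $M+1$ bounds the entries of the Schur complement by $\Omega^{-8}$. Thus every column of $G$ is entrywise within $\Omega^{-8}$ of its interpolant, on the rows $\mathcal I$, by the columns $\mathcal J$. Substituting these interpolants in (12) produces a vector $Z$ such that

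$$|y(t)-Z(t)|\le\varepsilon a(t)$$

at all nodes in $(0,k_*]$. This $Z$ lies in the span of the polynomials of degree below $n$ and the functions $\Phi(\cdot,s_j)$, $j\in\mathcal J$. That space depends only on $k_*$ and $\mathcal J$, and has dimension at most $M+n$.

Partition the real line at the levels $\pm\varepsilon\mu(1+\varepsilon)^i$, $i\ge0$, stopping just beyond $\pm4B$. There are at most $\Omega^6$ levels. Put two outcomes in the same *class* if they have the same $k_*$ and $\mathcal J$, and their values $Z(t)$ lie in the same cells.

A family of $J$ hyperplanes in $\mathbb R^D$ has at most $(2J+1)^D$ sign patterns. Here $J\le T\Omega^7$, and there are at most $\Omega^{2M}$ choices of $\mathcal J$. For given $k_*$ and $M$, the number of classes is therefore at most

$$\Omega^{10M+8n}.\tag{14}$$

Two outcomes in one class satisfy $|Z-Z'|\le2\varepsilon a$, so $|y-y'|\le3\varepsilon a+\varepsilon a'$. Taking maxima gives $a'\le2a$. Hence, at the nodes in $(0,k_*]$,

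$$|y-y'|\le5\varepsilon a,\qquad |a-a'|\le5\varepsilon a.\tag{15}$$

*Step 6: the probability of a class.* Fix a class $\mathcal E$. By Step 3, $y$ on $[k,k+1]$ is determined by $(\theta,\xi)$ and the reports up to time $k$. On $\mathcal E$, the conditional density of the reports given $(\theta,\xi)$ is thus

$$\prod_{t\le k_*}\frac{\mathbf 1\{|r_t-y(t)|\le\eta a(t)\}}{2\eta a(t)}.$$

Fix one outcome in $\mathcal E$, with values $y^\circ,a^\circ$. By (15), the density on $\mathcal E$ is at most $\prod_t\big(2\eta(1-5\varepsilon)a^\circ(t)\big)^{-1}$. The reports lie in the box $|r_t-y^\circ(t)|\le(\eta+6\varepsilon)a^\circ(t)$. The density bound times the volume of this box is at most

$$\left(\frac{1+6\Omega^{-3}}{1-5\Omega^{-5}}\right)^{\Omega^2}\le2.$$

Let $\mathcal E_r$ be the set of $(\theta,\xi)$ that occur with the report vector $r$ in some outcome of $\mathcal E$. Fubini's theorem gives

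$$\Pr(\mathcal E)\le2\sup_r\Pr\nolimits_{\theta,\xi}(\mathcal E_r),\tag{16}$$

where the right side uses the original uniform law. For fixed $r$, the control and $W$ are fixed, so feedback plays no further role. We bound the right side in two ways.

First, $|y|<\mu$ at the $n$ nodes $k_*+i/p$, $1\le i\le n$. For fixed $r$ and $\xi$, these values are affine in $\theta$. The matrix is $B^{-3}$ times a Vandermonde matrix whose determinant is at least $p^{-n^2}$. Thus

$$\Pr\nolimits_{\theta,\xi}(\mathcal E_r)\le(\mu B^3)^np^{n^2}\le B^{-11n}.\tag{17}$$

Second, fix a point of $\mathcal E_r$, with its $a$ and $G_{\mathcal I\mathcal J}$. By (12) and (15), throughout $\mathcal E_r$ the quantities

$$\pi(t)+\sum_j\Phi(t,s_j)w_j(1+\eta\xi_j),\qquad t\in\mathcal I,$$

lie in a fixed box with half-widths $\eta a(t)$. Condition on $\theta$ and on $\xi_j$ for $j\notin\mathcal J$. A linear change of variables and (13) give

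$$\Pr\nolimits_{\theta,\xi}(\mathcal E_r)\le|\det G_{\mathcal I\mathcal J}|^{-1}\le2^nB^{9n}\big(2^{-n}\Omega^{10}\big)^M.\tag{18}$$

Take the geometric mean of (17) and (18), insert it in (16), and sum over all classes using (14). This yields

$$1\le2T\left(\frac{\sqrt2\,\Omega^8}{B}\right)^n\sum_{M\ge0}\big(2^{-n/2}\Omega^{15}\big)^M.$$

For large $l$, we have $\Omega^{15}=2^{0.15l+o(l)}$ and $2^{n/2}=2^{0.25l+O(1)}$, so the series is at most 2. The prefactor tends to zero, because $B=p^{5l}$ and $\Omega^8=p^{8000}$. This contradiction shows that some play wins, and Lemma 2 completes the proof. $\bullet$

Theorems 1–3 together determine both growth orders.

**Corollary 1.** For every fixed $\rho>0$, as $l\to\infty$,

$$\log R_{\rm first}(l,\rho)=\Theta(l),\qquad \log R_{\rm all}(l,\rho)=\Theta(\sqrt l).$$

**Remark 2.** The actuation error is used only to prevent the tracking error from becoming exactly zero between stages. It can be kept below any prescribed positive continuous function of time. With $d_1\equiv0$, one stage of Lemma 2 still amplifies arbitrarily small initial errors to a fixed size. Under the hypotheses of Theorems 2 and 3, stability uniform in $f$ is therefore also impossible.

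**Remark 3.** In the lower bounds, the leader moves at constant speed and its input is known exactly. Learning fails because the leader keeps entering regions where $f$ has not been observed, and a follower that stays close to it cannot explore far ahead.

## 6 Conclusion

We determined how the least periodic sampling rate grows with the order for agents with an unknown triangular Lipschitz nonlinearity and vanishing input errors. Over deterministic Borel protocols, it is exponential with first-state measurement and root-exponential with full-state measurement. Linear protocols attain both orders, so adaptation and learning can improve at most the constants in the exponents.

The lower bounds are asymptotic, and their constants are too weak to guide design at low orders. The sharp constants and the case of randomized protocols are not settled here.
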